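# Unperturbed Bayesian Inference: Fixed Particles Determine the Posterior at All Times

Claude

*Autonomous unpublished manuscript*

In this paper we show that, in a well specified real analytic model $\{f_\theta,\ \theta\in[-1,1]^d\}$, the particles used for online Bayesian inference never have to move. Fix $N$ parameter values and update their weights by Bayes' rule. Although the weights degenerate, (i) they determine the exact posterior distribution, for any prior, up to an expected total variation error that is uniform in time and decreases faster than any power of $N$; (ii) when the analyticity is uniform in the data this error is $O(\exp(-cN^{1/d}))$, and $2d+2$ randomly drawn particles already give an estimator with Hellinger risk of order $t^{-1/2}$; and (iii) neither the exponent $1/d$ nor the number $2d+2$ can be improved. Identifiability and invertibility of the Fisher information are not assumed, so that overfitted mixtures and neural networks are covered. Under misspecification the particles must move, and we prove that order $\log\log t$ moves in $t$ observations are necessary and sufficient.

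**Keywords:** approximate sufficiency, online inference, particle degeneracy, singular models

## 1 Introduction

When observations arrive in a stream and cannot be stored, inference has to rely on a summary whose size does not grow with time. Exponential families have such a summary. By the Pitman–Koopman–Darmois theorem, they are essentially the only smooth models with fixed support in which it can be exactly sufficient. For other models the basic question of online Bayesian inference is how much of the posterior distribution $\pi_t$ a fixed budget can retain as $t\to\infty$.

The simplest candidate is to fix $N$ particles $\theta^1,\dots,\theta^N$ and to track their posterior weights. Gerber and Heine (2018) start from the fact that this discrete posterior is computable but does not concentrate on the target $\theta_\star$. Their perturbed Bayesian inference therefore moves the particles, about $\log t$ times in $t$ observations. It converges almost surely at rate $t^{-1/2}$, up to a logarithmic factor, provided that $N\ge K_\star^d$ for a model dependent $K_\star\ge2$. It requires a unique and nondegenerate $\theta_\star$, and it does not aim to approximate $\pi_t$. These authors leave open the relation between the budget $N$, the model and the attainable accuracy.

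In this paper we prove that weight degeneracy destroys almost no information. The weights of fixed particles are useless as a probability distribution but, read as a statistic, they are approximately sufficient for all sample sizes at once. Thus the Pitman–Koopman–Darmois obstruction disappears for real analytic models, including singular ones, as soon as an arbitrarily small error is allowed.

### 1.1 Summary of the main results

Inference from fixed particles has the following properties.

**Property 1.** Each observation costs $N$ likelihood evaluations, and only $N$ running sums are stored. The particles never move or interact, and summaries of separate streams are merged by addition.

**Property 2** (Theorem 1). In a well specified analytic model, the weights of a grid of $N$ particles determine a distribution $\hat\pi_t$ such that
$$\sup_{t\ge1}\ \sup_{\pi_0}\ \mathbb E\,\|\hat\pi_t-\pi_t\|_{\rm TV}=O(N^{-a})\qquad\text{for every }a>0,$$
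where the expectation is under the Bayesian model with prior $\pi_0$. Under uniform analyticity the bound is $O(\exp(-cN^{1/d}))$.

**Property 3** (Theorem 2). Under uniform analyticity, almost every set of $2d+2$ particles yields an estimator that converges almost surely, in Hellinger distance, at rate $(t^{-1}\log\log t)^{1/2}$. This number does not depend on the modes, the curvature or the singularities of the model.

Theorem 3 shows that $\exp(-cN^{1/d})$ and $2d+2$ are optimal. Theorem 4 shows that perturbations are required by misspecification, and that their optimal number is then of order $\log\log t$.

Property 1 concerns the recursion only. Reading an answer from the weights requires expectations under the model and a minimization over $\theta$. This step never revisits the data, but we do not bound its cost. Gerber and Heine need only pointwise likelihood evaluations, and they assume less smoothness. Our constants depend on the model and are not explicit.

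### 1.2 Related approaches

Sequential Monte Carlo for static parameters (Chopin, 2002) revisits past data. The fixed-cost methods of Gerber and Heine (2018) and Gerber and Douc (2020) target $\theta_\star$ rather than $\pi_t$. Lee et al. (2026) obtain a one-pass Bernstein–von Mises theorem, a Gaussian approximation that is unavailable in singular models. Polynomial approximate sufficient statistics (Huggins et al., 2017) are running sums, but their log-likelihood error accumulates with $t$. For coresets, Campbell (2024) obtains a bounded error in possibly unidentifiable models with a size polylogarithmic in $t$.

In regular models, asymptotic sufficiency is classical (Le Cam, 1986; see also Hayashi and Tan, 2016), and so is the near efficiency of many moments (Gallant and Long, 1997). Müller (1979) studies the approximation of product experiments by multinomial ones. Compressive learning (Gribonval et al., 2021) recovers models from finitely many moments when their normalized secants have finite covering numbers. For location mixtures, the local Hellinger geometry is analysed by Gassiat and van Handel (2014). To our knowledge, sufficiency uniformly in $t$ with a fixed number of running sums has not been established for general analytic models.

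Our main tool is Lemma S2. It builds on the use of ideals of analytic functions in singular learning theory (Watanabe, 2009; Lin, 2017) and in uniform inequalities for analytic families (Françoise and Yomdin, 1997). The count $2d+2$ comes from Whitney's embedding argument. Sontag (2002) and Amir et al. (2023) use that argument to show that $2d+1$ generic analytic measurements identify $d$ parameters. The rate $t^{-1/2}$ needs a Lipschitz inverse, including at singularities. For linear projections of semialgebraic sets, compare Birbrair et al. (2021).

Theorem 4 adapts two familiar ideas: Newton steps to save communication (Jordan et al., 2016), and vanishing polynomials to bound the order of an iteration (Brent et al., 1973).

### 1.3 Set-up and preliminaries

Let $\Theta=[-1,1]^d$ and let $f_\theta$, $\theta\in\Theta$, be positive probability densities on a $\sigma$-finite measure space $(\mathcal Y,dy)$. Under $\mathbb P_\theta$ the observations $(Y_t)_{t\ge1}$ are i.i.d. with density $f_\theta$. We set
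$$h(\theta,\theta')^2=\int\big(\sqrt{f_\theta}-\sqrt{f_{\theta'}}\big)^2dy,\qquad KL(\theta,\theta')=\int f_\theta\log\frac{f_\theta}{f_{\theta'}}\,dy,$$
and recall that $KL\ge h^2$. We may have $h(\theta,\theta')=0$ with $\theta\ne\theta'$.

Given particles $\theta^1,\dots,\theta^N\in\Theta$, let $W_t^n\propto\prod_{s\le t}f_{\theta^n}(Y_s)$ be their normalized weights. For $x\in\Theta$ define
$$\ell_x(y)=\log\frac{f_x(y)}{f_{\theta^1}(y)},\qquad L_t(x)=\sum_{s=1}^t\ell_x(Y_s),\qquad M_\theta(x)=\mathbb E_\theta[\ell_x(Y_1)].$$
Then $L_t(\theta^n)=\log(W^n_t/W^1_t)$, and the posterior for a prior $\pi_0$ is $\pi_t\propto e^{L_t}\pi_0$.

### 1.4 Additional notation and outline of the paper

We write $\ell(y)$ for the function $x\mapsto\ell_x(y)$. The Sobolev space $\mathcal H^s$ has norm $\|F\|_s^2=\sum_{|\beta|\le s}\int_\Theta(\partial^\beta F)^2$. The fill distance of the particles is $\delta=\sup_{x\in\Theta}\min_n|x-\theta^n|_\infty$, which is of order $N^{-1/d}$ for a regular grid.

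Section 2 defines the method, Section 3 states its guarantees and Section 4 treats misspecification. All proofs are in the Supplementary Material.

## 2 Inference from fixed particles

Fix a measure $\nu(dy)=g(y)dy$ with $g\ge f_\theta$ for all $\theta$, for instance $g=\sup_\theta f_\theta$. Let $\psi(x)\in\mathbb R^N$ be the vector of least squares coefficients of $\ell_x$ on $\ell_{\theta^1},\dots,\ell_{\theta^N}$ in $L^2(\nu)$. That is, $\psi(x)=\Gamma^+\gamma(x)$, where
$$\gamma_n(x)=\int\ell_x\ell_{\theta^n}\,d\nu,\qquad\Gamma_{nm}=\gamma_n(\theta^m),$$
and $\Gamma^+$ is the pseudo-inverse. For a function $F$ on $\Theta$ let $\mathcal IF=\sum_nF(\theta^n)\psi_n$. Notice that $\mathcal IL_t$ depends on the data only through $W_t$.

> **Algorithm 1** (Unperturbed Bayesian inference)
>
> *Bayes updates, for every $t\ge1$:*
>
> 1. Let $L_t(\theta^n)=L_{t-1}(\theta^n)+\ell_{\theta^n}(Y_t)$ for $n=1,\dots,N$.
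>
> *Read-out, whenever an answer is wanted:*
>
> 2. Let $\hat\theta_t$ be a measurable minimizer of $\theta\mapsto\|\mathcal I(L_t-tM_\theta)\|_0$.
> 3. Let $\hat L_t=tM_{\hat\theta_t}+\mathcal I(L_t-tM_{\hat\theta_t})$.
> 4. Let $\hat\pi_t\propto e^{\hat L_t}\pi_0$.

### 2.1 Algorithm description

Suppose that $\mathcal I$ has relative accuracy $\varepsilon$. Interpolating $L_t$ directly would give an error of order $\varepsilon t$. Line 3 interpolates only the part of $L_t$ that the fitted model does not predict, which reduces the error to order $\varepsilon\sqrt t$.

This error still diverges. However, the posterior depends only on its oscillation over the region where $h(\theta,\theta_\star)\lesssim t^{-1/2}$. In a regular model that region has diameter of order $t^{-1/2}$, so a gradient bound is enough.

In a singular model the region need not shrink. For the mixture $(1-a)\mathcal N(0,1)+a\mathcal N(b,1)$ with $\mathcal N(0,1)$ data, it is $\{a|b|\lesssim t^{-1/2}\}$. We prove that every function built linearly from log-likelihoods is Lipschitz for $h$, with a constant controlled by one fixed Sobolev norm. The operator $\mathcal I$ is constructed from the model, rather than from polynomials or splines, so that the error is such a function.

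## 3 Convergence results

### 3.1 Assumptions

**Assumption A1.** For every $y$, the map $\theta\mapsto\log f_\theta(y)$ is real analytic on a neighbourhood of $\Theta$, which may depend on $y$.

**Assumption A2.** For every $s\ge1$, the function $H_s(y)=\max_{1\le|\beta|\le s}\sup_{\theta\in\Theta}|\partial^\beta\log f_\theta(y)|$ belongs to $L^2(\nu)$.

Some results use the following uniform analyticity condition, which implies A2.

**Assumption A3.** There exist $B<\infty$ and a function $H\ge0$ with $\int e^Hd\nu<\infty$ such that $|\partial^\beta\log f_\theta(y)|\le H(y)B^{|\beta|}\beta!$ for all $\theta$, $y$ and $|\beta|\ge1$.

A1–A2 hold for finite Gaussian mixtures with weights and covariance eigenvalues bounded away from zero, since $H_s$ then grows polynomially. When the covariates have all moments, they also hold for the mixtures of logistic regressions of Gerber and Heine and for tanh networks with Gaussian noise. In these two examples the law of the covariates is taken as known, and A3 holds if the covariates are bounded. Components or hidden units may be redundant.

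### 3.2 Time-uniform recovery of the posterior distribution

Let $\Delta_t=L_t-\hat L_t$, and read $0/0$ as $0$.

**Theorem 1.** *Assume A1–A2 and let $a>0$. There exist $\delta_0>0$ and $C<\infty$ such that, for every set of particles with $\delta\le\delta_0$, the following hold with $\varepsilon=\delta^a$.*

*(a) For all $t\ge1$ and $\theta_\star\in\Theta$,*
$$\mathbb E_{\theta_\star}\Big[\sup_{\theta\in\Theta}\frac{|\Delta_t(\theta)-\Delta_t(\theta_\star)|^2}{t\,h(\theta,\theta_\star)^2}\Big]\le C\varepsilon^2 .$$

*(b) For all $t\ge1$ and every prior $\pi_0$,*
$$\int\mathbb E_{\theta_\star}\|\hat\pi_t-\pi_t\|_{\rm TV}\ \pi_0(d\theta_\star)\le C\varepsilon .$$

*(c) If $\pi_0$ has a density bounded away from $0$ and $\infty$, then for every $\theta_\star\in\Theta$ there is a $C'<\infty$, independent of the particles, such that*
$$\sup_{t\ge1}\mathbb E_{\theta_\star}\|\hat\pi_t-\pi_t\|_{\rm TV}\le C'\varepsilon .$$

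*If A3 also holds, these statements hold with $\varepsilon=e^{-c/\delta}$, for some $c>0$ depending only on the model.*

For a loss with values in $[0,1]$, a decision that is optimal under $\hat\pi_t$ is within $2\|\hat\pi_t-\pi_t\|_{\rm TV}$ of optimal under $\pi_t$. Part (b) therefore bounds the deficiency, in the sense of Le Cam, of the weights.

**Corollary 1.** *In the setting of Theorem 1, consider any $t$, any prior and any decision problem with finitely many actions and losses in $[0,1]$. The Bayes risk based on $W_t$ exceeds the Bayes risk based on $(Y_1,\dots,Y_t)$ by at most $2C\varepsilon$.*

These results do not rely on infinite precision. Errors in the log-weights of a small multiple of $\sqrt t$ are tolerated (Remark S1).

### 3.3 Point-estimators

**Theorem 2.** *Assume A1 and A3, and let $N\ge2d+2$. For every $(\theta^1,\dots,\theta^N)$ outside a closed Lebesgue null subset of $\Theta^N$, there is a $C<\infty$ such that, for all $\theta_\star\in\Theta$,*
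$$\sup_{t\ge1}\ t\,\mathbb E_{\theta_\star}\big[h(\hat\theta_t,\theta_\star)^2\big]\le C,\qquad h(\hat\theta_t,\theta_\star)=O\Big(\sqrt{t^{-1}\log\log t}\Big)\quad\mathbb P_{\theta_\star}\text{-a.s.}$$
*Under A1–A2 alone, the same conclusion holds for every set of particles with $\delta\le\delta_0$.*

If $\theta_\star$ is identifiable and has an invertible Fisher information, then $|\theta-\theta_\star|\lesssim h(\theta,\theta_\star)$, so these rates hold for the parameter itself.

### 3.4 Optimality with respect to $N$

**Theorem 3.** *For every $d\ge1$ there exist models satisfying A1–A3 with the following properties.*

*(a) In the first model, for every set of $N\le2d+1$ particles there are $\theta,\theta'$ with $h(\theta,\theta')>0$ under which $(W_t)_{t\ge1}$ has the same law.*

*(b) In the second model there is a $C<\infty$ such that, for every set of $N$ particles and every $t$, some prior $\pi_0$ satisfies*
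$$\int\mathbb E_{\theta_\star}\|\tilde\pi-\pi_t\|_{\rm TV}\ \pi_0(d\theta_\star)\ge\exp(-CN^{1/d})$$
*for every probability measure $\tilde\pi$ computed from $(W_s)_{s\le t}$.*

**Remark 1.** Analyticity cannot be replaced by $C^\infty$ smoothness. Let $Y$ be a sequence of independent $\mathcal N(b_j(\theta),1)$ variables, where the $b_j$ are nonzero smooth functions with disjoint supports and $\|b_j\|_{C^j}\le2^{-j}$. Then A2 holds. But the weights of $N$ particles involve at most $N$ coordinates of $Y$, so they do not even identify its distribution.

## 4 Misspecified models

We now drop the requirement that the data come from the model.

**Assumption A4.** The observations are i.i.d. with $\mathbb E[H_s(Y_1)^2]<\infty$ for all $s$. The function $M_\star(\theta)=\mathbb E[\log(f_\theta/f_0)(Y_1)]$ has a unique maximizer $\theta_\star$, which is interior to $\Theta$ and has a negative definite Hessian.

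A *scheme* runs Bayes updates on $N$ particles and may replace them at deterministic perturbation times $t_1<t_2<\cdots$. The new particles and the estimates $\tilde\theta_t\in\Theta$ may be any measurable functions of the normalized weights computed so far and of independent random numbers. The algorithm of Gerber and Heine has this form. Let $R(t)$ be the number of perturbations up to time $t$.

**Theorem 4.** *(a) There is a scheme with $N=\binom{d+2}{2}+2$ and $R(t)=O(\log\log t)$ such that, under A1 and A4,*
$$|\tilde\theta_t-\theta_\star|=O\Big(\sqrt{t^{-1}\log\log t}\Big)\quad\text{a.s.}$$

*(b) Consider the model of Theorem 3(b), and let $\alpha>0$. If a scheme with $N$ particles satisfies $|\tilde\theta_t-\theta_\star|=O(t^{-\alpha})$ a.s. under every distribution obeying A4, then*
$$R(t)\ge\frac{\log\log t}{\log(12N+12)}-O(1).$$

Part (a) is an asymptotic statement, and its global search can be very slow.

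## 5 Conclusion

In a well specified analytic model, a fixed number of running log-likelihoods retains the posterior distribution for all time. Under uniform analyticity, order $\log(1/\varepsilon)^d$ particles give accuracy $\varepsilon$ and $2d+2$ particles give the parametric rate. Both numbers are optimal in the worst case. Under misspecification the particles must move, and with a nondegenerate $\theta_\star$ order $\log\log t$ moves are enough.

Two problems remain. The first is to make the constants and the read-out effective in concrete models. The second is to extend Theorem 1 to dependent data, where Algorithm 1 would become a fixed bank of filters.

---

# Supplementary Material: Proofs

Positive constants $c$ and $C$ may change from line to line. In Sections S1 and S2 they do not depend on $t$, $\theta_\star$, $\pi_0$ or the particles, unless stated otherwise.

## S1 Preliminary results

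### S1.1 A division inequality

We use two classical theorems.

- The ring of germs of real analytic functions along a closed cube of $\mathbb R^q$ is Noetherian (Frisch, 1967).
- For $U\subset\mathbb R^q$ open, an ideal of the Fréchet algebra $C^\infty(U)$ generated by finitely many real analytic functions is closed (Malgrange, 1966, Chapter VI).

**Lemma S1.** *Let $\mathcal A$ be a nonempty family of functions, each real analytic near $Q=[-1,1]^q$. There exist $F_1,\dots,F_J\in\mathcal A$, an integer $k_0$ and $C<\infty$ such that*
$$|F(u)|\le C\,\|F\|_{C^{k_0}(Q)}\max_j|F_j(u)|\qquad\text{for all }u\in Q,\ F\in\operatorname{span}\mathcal A .$$

*Proof.* Put $\tilde F(z)=F(\cos z_1,\dots,\cos z_q)$, which is real analytic on $\mathbb R^q$. By Frisch's theorem on $[-4,4]^q$, the ideal generated by $\{\tilde F:F\in\mathcal A\}$ is generated by finitely many of these functions, say $\tilde F_1,\dots,\tilde F_J$. Let $\mathcal J$ be the ideal they generate in $C^\infty(U)$, with $U=(-4,4)^q$. It contains $\tilde F$ for every $F\in\operatorname{span}\mathcal A$, and it is closed by Malgrange's theorem.

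The map $(a_j)\mapsto\sum_ja_j\tilde F_j$ from $C^\infty(U)^J$ onto $\mathcal J$ is thus a continuous linear surjection between Fréchet spaces, so it is open. Hence there exist $k_0$, $\eta>0$ and a compact $U'\subset U$ with the following property: every $G\in\mathcal J$ with $\|G\|_{C^{k_0}(U')}\le\eta$ equals $\sum_ja_j\tilde F_j$ for some functions $a_j$ bounded by $1$ on $[0,\pi]^q$.

We have $\|\tilde F\|_{C^{k_0}(U')}\le C\|F\|_{C^{k_0}(Q)}$, and the cosine maps $[0,\pi]^q$ onto $Q$. The result follows by homogeneity. $\square$

### S1.2 The Hellinger geometry of analytic models

Since $|f_\theta-f_{\theta'}|\le2\sqrt g\,|\sqrt{f_\theta}-\sqrt{f_{\theta'}}|$, the Cauchy–Schwarz inequality gives, for any measurable $u:\mathcal Y\to\mathcal H^s$,
$$\Big\|\int u\,(f_\theta-f_{\theta'})\,dy\Big\|_s\le2h(\theta,\theta')\Big(\int\|u\|_s^2\,d\nu\Big)^{1/2}.\tag{S.1}$$
Also, $\|\ell(y)\|_s\le C_sH_s(y)$ for $s\ge1$, whatever the value of $\theta^1$.

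**Lemma S2.** *Assume A1–A2. There exist an integer $k\ge d$, a closed subspace $\mathcal F\subset\mathcal H^k$ and a map $\Phi:\Theta\to\mathbb R^J$, real analytic near $\Theta$, which do not depend on the particles and satisfy the following for all $\theta,\theta'$.*

*(a) $\ell(y)\in\mathcal F$ for almost every $y$.*

*(b) $|F(\theta)-F(\theta')|\le C\|F\|_k\,h(\theta,\theta')$ for every $F\in\mathcal F$.*

*(c) Each of $KL(\theta,\theta')^{1/2}$, $|\Phi(\theta)-\Phi(\theta')|$ and $\|M_\theta-M_{\theta'}\|_0$ lies between $c\,h(\theta,\theta')$ and $C\,h(\theta,\theta')$.*

*Proof.* Let $\ell^0_x=\log(f_x/f_0)$ and
$$\mathcal Y_n=\{y:\ |\partial^\beta\ell^0_x(y)|\le n^{|\beta|+1}\beta!\ \text{ for all }x\in\Theta\text{ and all }\beta\}.$$
By A1 and the compactness of $\Theta$, these measurable sets cover $\mathcal Y$. For a measurable $A\subset\mathcal Y_n$ let $F_A(x)=\int_A\ell^0_xf_0\,dy$. This function obeys the same derivative bounds, so it extends analytically to a neighbourhood of $\Theta$. Since $|u-v|\le2e^{n/2}|e^{u/2}-e^{v/2}|$ for $u,v\ge-n$, we have
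$$|F_A(\theta)-F_A(\theta')|\le2e^{n/2}h(\theta,\theta').\tag{S.2}$$

Apply Lemma S1 on $\Theta^2$ to the functions $(\theta,\theta')\mapsto F_A(\theta)-F_A(\theta')$, over all $n$ and $A$. This selects sets $A_1,\dots,A_J$, and we put $\Phi=(F_{A_1},\dots,F_{A_J})$. Let $k=k_0+d$, so that $\mathcal H^k$ embeds in $C^{k_0}(\Theta)$. Let $\mathcal F$ be the closed span in $\mathcal H^k$ of the constants and all the $F_A$. By continuity,
$$|F(\theta)-F(\theta')|\le C\|F\|_k\,|\Phi(\theta)-\Phi(\theta')|\qquad\text{for all }F\in\mathcal F.\tag{S.3}$$
Only finitely many sets enter $\Phi$, so (S.2) gives $|\Phi(\theta)-\Phi(\theta')|\le Ch(\theta,\theta')$. This proves (b).

If $G\in\mathcal F^\perp$, then $\int_A\langle G,\ell^0(y)\rangle f_0(y)\,dy=0$ for all the sets $A$ above. Hence $\langle G,\ell^0(y)\rangle=0$ almost everywhere. As $\mathcal F^\perp$ is separable, $\ell^0(y)\in\mathcal F$ almost everywhere. The function $\ell(y)-\ell^0(y)$ is constant on $\Theta$, which proves (a).

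Now let $G=M_\theta-M_{\theta'}$ and $h=h(\theta,\theta')$. By (a) we have $G\in\mathcal F$, and by (S.1) we have $\|G\|_{k+1}\le Ch$. By (S.3),
$$2h^2\le KL(\theta,\theta')+KL(\theta',\theta)=G(\theta)-G(\theta')\le C\|G\|_k\,|\Phi(\theta)-\Phi(\theta')|.$$
Both factors on the right are at most $Ch$. Therefore both are at least $ch$, and $KL(\theta,\theta')\le Ch^2$. Finally, Ehrling's inequality $\|G\|_k\le\eta\|G\|_{k+1}+C_\eta\|G\|_0$, with $\eta$ small, gives $\|G\|_0\ge ch$. $\square$

### S1.3 The interpolation error

Let $r(y)=\ell(y)-\mathcal I\ell(y)$ and $\varrho^2=\int\|r(y)\|_k^2\,d\nu$. For each $x$ and $\beta$, the function $\partial^\beta r_x$ is the projection of $\partial^\beta\ell_x$ on the orthogonal complement of $\operatorname{span}\{\ell_{\theta^n}\}$ in $L^2(\nu)$. In particular $r_{\theta^n}=0$ almost everywhere, and $\varrho\le C$.

**Lemma S3.** *Under A1–A2, $\varrho\le C_a\delta^a$ for every $a>0$. Under A3, $\varrho\le Ce^{-c/\delta}$.*

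*Proof.* We use Lemma 1 of Madych and Nelson (1992), which provides an integer $\kappa=\kappa(d)$ with the following property. If a cube $Q$ is divided into $(\kappa m)^d$ equal subcubes and $X\subset Q$ meets each of them, then $\sup_Q|P|\le e^{2d\kappa m}\sup_X|P|$ for every polynomial $P$ of degree less than $m$.

Let $m>k$ satisfy $\kappa m\delta\le1$, and put
$$a_m=\max_{|\beta|=m}\ \sup_x\ \|\partial^\beta\ell_x\|_{L^2(\nu)}/\beta! .$$
Fix a unit vector $v\in L^2(\nu)$ and let $F(x)=\int r_xv\,d\nu$. Then $F$ vanishes at the particles, and $|\partial^\beta F|\le a_m\beta!$ when $|\beta|=m$.

Given $x\in\Theta$, take a cube $Q\subset\Theta$ of side $\lambda=2\kappa m\delta$ containing $x$. Each of its closed subcubes of side $2\delta$ contains a particle. Let $P$ be the Taylor polynomial of $F$ at $x$ of degree $m-1$. Then $|P|\le a_m(d\lambda)^m$ at the particles in $Q$. The quoted lemma and Markov's inequality for polynomials give, for $|\beta|\le k$,
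$$|\partial^\beta F(x)|=|\partial^\beta P(x)|\le(2m^2/\lambda)^k\,e^{2d\kappa m}\,a_m(d\lambda)^m .$$
Taking the supremum over $v$ and integrating in $x$ yields
$$\varrho\le C^m(m\delta)^{m-k}a_m .$$

Under A2 every $a_m$ is finite, and we fix $m\ge k+a$. Under A3 we have $a_m\le CB^m$, and we take $m=\lfloor c/\delta\rfloor$ with $c$ small. This proves both bounds for small $\delta$. The remaining values of $\delta$ are covered by $\varrho\le C$. $\square$

### S1.4 Stability of posterior distributions

**Lemma S4.** *Let $s\ge0$, $u_1$ and $u_2$ be bounded measurable functions on $\Theta$ with $|u_i|\le b_is$. Let $\pi\propto e^{-s^2+u_1}\pi_0$ and $\pi'\propto e^{u_2}\pi$. Then*
$$\|\pi-\pi'\|_{\rm TV}\le b_2\big(5(b_1+b_2)^2+4\log D\big)^{1/2},\qquad D=\frac{\pi_0(e^{-s^2/2})}{\pi_0(e^{-2s^2})}.$$

*Proof.* Let $b=b_1+b_2$ and $\pi^\tau\propto e^{\tau u_2}\pi$ for $\tau\in[0,1]$. We have $bs\le s^2/4+b^2$ and $bs\le s^2+b^2/4$. Hence
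$$\pi^\tau(e^{s^2/4})\le\frac{\pi_0(e^{-3s^2/4+bs})}{\pi_0(e^{-s^2-bs})}\le e^{5b^2/4}D .$$
By Jensen's inequality, $\pi^\tau(s^2)\le5b^2+4\log D$. For any Borel set $A$,
$$|\partial_\tau\pi^\tau(A)|=|\operatorname{Cov}_{\pi^\tau}(1_A,u_2)|\le\pi^\tau(|u_2|)\le b_2\,\pi^\tau(s^2)^{1/2}.$$
Integrating in $\tau$ completes the proof. $\square$

## S2 Proof of Theorem 1

By Lemma S3 it is enough to prove the bounds with $\varrho$ in place of $\varepsilon$. Let $U_t=t^{-1/2}(L_t-tM_{\theta_\star})$. This is a normalized sum of i.i.d. centred elements of a Hilbert space, so
$$\mathbb E_{\theta_\star}\|U_t\|_k^2\le C,\qquad\mathbb E_{\theta_\star}\|U_t-\mathcal IU_t\|_k^2\le\varrho^2,\qquad\mathbb E_{\theta_\star}\|\mathcal IU_t\|_k^2\le C.\tag{S.4}$$

By (S.1) applied to $r$,
$$\|(\mathrm{Id}-\mathcal I)(M_\theta-M_{\theta'})\|_k\le2\varrho\,h(\theta,\theta').\tag{S.5}$$
If $\delta_0$ is small enough, Lemmas S2(c) and S3 then imply
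$$\|\mathcal I(M_\theta-M_{\theta'})\|_0\ge c\,h(\theta,\theta')\qquad\text{for all }\theta,\theta'.\tag{S.6}$$
The definition of $\hat\theta_t$ and the triangle inequality give $t\|\mathcal I(M_{\hat\theta_t}-M_{\theta_\star})\|_0\le2\sqrt t\,\|\mathcal IU_t\|_0$. Therefore
$$\sqrt t\,h(\hat\theta_t,\theta_\star)\le C\|\mathcal IU_t\|_0 .\tag{S.7}$$

*Part (a).* By Line 3 of Algorithm 1,
$$t^{-1/2}\Delta_t=(U_t-\mathcal IU_t)+\sqrt t\,(\mathrm{Id}-\mathcal I)(M_{\theta_\star}-M_{\hat\theta_t}).$$
By (S.4), (S.5) and (S.7), we get $\mathbb E_{\theta_\star}\|t^{-1/2}\Delta_t\|_k^2\le C\varrho^2$.

The functions $M_\theta$ and $\gamma_n$ are Bochner integrals of multiples of $\ell(y)$. By Lemma S2(a) they belong to $\mathcal F$, and hence so do the $\psi_n$. Thus $U_t$ and $\Delta_t$ belong to $\mathcal F$ almost surely, and Lemma S2(b) gives (a).

*A bound for fixed $\theta_\star$.* Put $s(\theta)=(t\,KL(\theta_\star,\theta))^{1/2}$, so that $s(\theta)\ge\sqrt t\,h(\theta,\theta_\star)$. Then
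$$L_t(\theta)-L_t(\theta_\star)=-s(\theta)^2+\sqrt t\,\big(U_t(\theta)-U_t(\theta_\star)\big).$$
Apply Lemma S4 with $u_1=\sqrt t\,(U_t-U_t(\theta_\star))$ and $u_2=\Delta_t(\theta_\star)-\Delta_t$, for which $\pi=\pi_t$ and $\pi'=\hat\pi_t$. By Lemma S2(b) we may take $b_1=C\|U_t\|_k$ and $b_2=C\|t^{-1/2}\Delta_t\|_k$. The Cauchy–Schwarz inequality gives
$$\mathbb E_{\theta_\star}\|\hat\pi_t-\pi_t\|_{\rm TV}\le C\varrho\sqrt{1+\log D_t(\theta_\star)},\tag{S.8}$$
where
$$D_t(\theta_\star)=\frac{\int e^{-tKL(\theta_\star,\theta)/2}\,\pi_0(d\theta)}{\int e^{-2tKL(\theta_\star,\theta)}\,\pi_0(d\theta)}\ \ge1 .$$

*Part (b).* Partition $\mathbb R^J$ into cubes $Q_i$ of side $t^{-1/2}$, and let $\Theta_i=\Phi^{-1}(Q_i)$. Let $\theta_\star\in\Theta_i$. By Lemma S2(c), the denominator of $D_t(\theta_\star)$ is at least $c\,\pi_0(\Theta_i)$, and its numerator is at most $\int e^{-ct\operatorname{dist}(\Phi(\theta),Q_i)^2}\pi_0(d\theta)$. Integrating over each $\Theta_i$ of positive mass and summing, we obtain
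$$\int D_t\,d\pi_0\le C\sup_{z\in\mathbb R^J}\sum_ie^{-ct\operatorname{dist}(z,Q_i)^2}\le C .$$
Part (b) follows from (S.8) and Jensen's inequality.

*Part (c).* By Lemma S2(c), $KL(\theta_\star,\cdot)$ is comparable to the analytic function $V=|\Phi-\Phi(\theta_\star)|^2$, which vanishes at $\theta_\star$. If $V\equiv0$ then $D_t(\theta_\star)=1$.

Otherwise we use the asymptotics of Laplace integrals (Watanabe, 2009; Lin, 2017). If $V\ge0$ is analytic near a closed cube, has a zero there and is not identically zero, then
$$\int_\Theta e^{-nV}d\theta\sim C\,n^{-\lambda}(\log n)^{m-1}\qquad(n\to\infty)$$
for some $C,\lambda>0$ and $m\ge1$ depending on $V$. Hence $\sup_tD_t(\theta_\star)<\infty$, and (S.8) concludes the proof. $\square$

**Remark S1.** Errors of size at most $\eta\sqrt t$ in the values $L_t(\theta^n)$ add to $\mathcal IL_t$ an element of $\mathcal F$ with norm at most $C''\eta\sqrt t$, where $C''$ depends on the particles. The proof above then applies with $\varrho+C''\eta$ in place of $\varrho$ in the conclusions.

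## S3 Proof of Theorem 2

It suffices to establish (S.6), with a constant that may depend on the particles. Indeed, (S.7) and (S.4) then give the risk bound. The almost sure rate follows from (S.7) and the law of the iterated logarithm for the $N$ sums $L_t(\theta^n)$. The case $\delta\le\delta_0$ was treated in Section S2, so we assume A3. We may also assume that $h\not\equiv0$.

*Step 1: analyticity.* By A3, each $\ell^0(y)$ extends holomorphically to a convex complex neighbourhood $\Omega$ of $\Theta$ that does not depend on $y$. If $\Omega$ is small enough, then $|\ell^0_z|\le CH$ and $|f_0e^{\ell^0_z}|\le ge^{H/2}$ for $z\in\Omega$. For $p=(\theta,\theta')$ define
$$G_p(x)=\int\ell^0_x\,(f_\theta-f_{\theta'})\,dy .$$
By dominated convergence, $(p,x)\mapsto G_p(x)$ is holomorphic on $\Omega^3$. We have $G_p(0)=0$. As in (S.1), $\sup_\Omega|G_p|\le Ch(p)$. By Lemma S2(c) with $\theta^1=0$, $\sup_\Theta|G_p|\ge ch(p)$.

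*Step 2: coordinates for normalized differences.* Apply Lemma S1 on $\Theta^4\times[-1,1]^2$ to the functions
$$(p,p',\lambda,\lambda')\mapsto\lambda G_p(x)+\lambda'G_{p'}(x),\qquad x\in\Theta,$$
whose derivatives of any fixed order are bounded uniformly in $x$. This gives finitely many points $z_j\in\Theta$ such that, with $ZG=(G(z_j))_j$,
$$\sup_\Theta|\lambda G_p+\lambda'G_{p'}|\le C\,|\lambda ZG_p+\lambda'ZG_{p'}|.\tag{S.9}$$
By homogeneity this holds for all real $\lambda,\lambda'$. In particular $|ZG_p|$ is comparable to $h(p)$.

Let $\mathcal G_0=\{G_p/|ZG_p|:\ ZG_p\ne0\}$, and let $\mathcal G$ be its closure in $C(\Theta)$. The elements of $\mathcal G_0$ are uniformly bounded on $\Omega$. By Montel's theorem, $\mathcal G$ is compact and its elements extend holomorphically to $\Omega$. They are nonconstant, because $G(0)=0$ and $|ZG|=1$. By (S.9), we have $\sup_\Theta|G-G'|\le C|ZG-ZG'|$ on $\mathcal G_0$, and hence on $\mathcal G$. Thus $Z$ is injective on $\mathcal G$.

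*Step 3: a dimension count.* We work with sets definable in the o-minimal structure $\mathbb R_{\rm an}$, which contains the restrictions of analytic functions to compact cubes (van den Dries, 1986). We use the following facts (van den Dries, 1998, Chapter 4).

- Closures and definable images of definable sets are definable, and their dimension is no larger.
- A definable set whose fibres have dimension at most $e$ has dimension at most $e$ plus that of the base.
- A definable subset of $\mathbb R^n$ has dimension less than $n$ exactly when its interior is empty, and it is then Lebesgue null.

The set $Z\mathcal G$ is the closure of a definable image of a subset of $\Theta^2$, so its dimension is at most $2d$. The set $\{(ZG,x,G(x)):G\in\mathcal G,\ x\in\Theta\}$ is the closure of its analogue for $\mathcal G_0$, so it is definable. Since $Z$ is injective, the compact set
$$\mathcal B=\{(ZG,x_1,\dots,x_N):\ G\in\mathcal G,\ x_n\in\Theta,\ G(x_1)=\dots=G(x_N)\}$$
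is definable too. Its fibre over $(ZG,x_1)$ is a product of $N-1$ level sets of a nonconstant analytic function. Therefore, when $N\ge2d+2$,
$$\dim\mathcal B\le2d+d+(N-1)(d-1)=Nd+2d+1-N<Nd .$$
The projection of $\mathcal B$ on $\Theta^N$ is thus closed and null.

Take particles outside this projection. By compactness of $\mathcal G$, there is a $c>0$ such that, for all $p$,
$$\max_n|G_p(\theta^n)-G_p(\theta^1)|\ge c\,h(p).$$
Since $r_{\theta^n}=0$, the quantity $G_p(\theta^n)-G_p(\theta^1)$ is the value of $\mathcal I(M_\theta-M_{\theta'})$ at $\theta^n$. All norms are equivalent on the span of the $\psi_n$, and (S.6) follows. $\square$

## S4 Proof of Theorem 3

*Part (a).* Take nodes $-1=s_0<\dots<s_{10}=1$. Let $P(s)=\prod_i(s-s_i)$, and let $P_1$ be a polynomial whose values at the nodes are
$$1,2,3,4,5,1,3,5,2,4,1 .$$
This list is an Euler circuit of the complete graph $K_5$. The curve $\chi(s)=(P_1(s),P(s),sP(s))$ identifies two distinct points exactly when they are nodes with the same label. Hence $\chi([-1,1])$ is homeomorphic to $K_5$.

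Let $f_\theta$ be the density of $\mathcal N(\mu(\theta),I_{3d})$, with $\mu(\theta)=(\chi(\theta_1),\dots,\chi(\theta_d))$. This model satisfies A1–A3. The law of $(W_t)_{t\ge1}$ depends on $\theta$ only through the $N-1\le2d$ numbers $\langle\mu(\theta^n)-\mu(\theta^1),\mu(\theta)\rangle$.

The space $K_5^d$ has no topological embedding in $\mathbb R^{2d}$ (Skopenkov, 2003). Therefore two distinct points of $\mu(\Theta)$ give the same numbers.

*Part (b).* Let $\mathbb J$ be the set of nonzero $j\in\mathbb Z^d$ whose first nonzero entry is positive, and let $|j|=\sum_i|j_i|$. Define
$$\mu(\theta)=\big(e^{-|j|}(\cos\pi j\cdot\theta,\ \sin\pi j\cdot\theta)\big)_{j\in\mathbb J}.$$
Let $Y=\mu(\theta)+\xi$, where $\xi$ is a standard Gaussian sequence, and let $dy$ be the law of $\xi$. Then $\log f_\theta(y)=\langle\mu(\theta),y\rangle-|\mu|^2/2$, where the norm $|\mu|$ does not depend on $\theta$. Assumptions A1–A3 hold with $H(y)=\sum_je^{-|j|/2}|y_j|$, $\mathcal Y=\{H<\infty\}$, $B=2\pi$ and $g=e^H$.

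Let $\Pi$ be the projection on the orthogonal complement of the vectors $\mu(\theta^n)-\mu(\theta^1)$. Put $\tau=t^{-1/2}$, $\theta'=\theta+\tau e_1$ modulo $2$, and $u(\theta)=(\mu(\theta')-\mu(\theta))/\tau$. Then $|u(\theta)|\le C$.

For $\theta$ uniform on $\Theta$, the second moment operator of $u(\theta)$ is diagonal, with double eigenvalues
$$\lambda_j=e^{-2|j|}\,|e^{i\pi j_1\tau}-1|^2/(2\tau^2).$$
Of two consecutive values of $j_1$, at least one satisfies $|e^{i\pi j_1\tau}-1|\ge|e^{i\pi\tau}-1|/2\ge\tau$. Taking $j\in\{1,\dots,2m\}^d$ with $m=\lceil N^{1/d}\rceil$, we find at least $2N$ eigenvalues of size at least $e^{-4dm}/2$. The kernel of $\Pi$ has dimension less than $N$, so the average of $|\Pi u(\theta)|^2$ is at least $e^{-4dm}$.

Fix $\theta$ with $\sigma:=|\Pi u(\theta)|\ge e^{-2dm}$, and let $\pi_0$ be uniform on $\{\theta,\theta'\}$. Then $\pi_t(\{\theta'\})=\varsigma(\Lambda)$, where $\varsigma$ is the logistic function and $\Lambda=\tau\langle u(\theta),\sum_{s\le t}Y_s\rangle$.

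Under either parameter, $\Lambda$ is Gaussian with mean $\pm|u(\theta)|^2/2$ and variance $|u(\theta)|^2$. It decomposes as $X+\sigma\zeta$, where $X$ is a function of the weights with $\mathbb EX^2\le C$, and $\zeta\sim\mathcal N(0,1)$ is independent of $(W_s)_{s\le t}$. With $\zeta'$ an independent copy of $\zeta$, the triangle inequality gives
$$\mathbb E\,|\varsigma(\Lambda)-\tilde\pi(\{\theta'\})|\ge\tfrac12\,\mathbb E\,|\varsigma(X+\sigma\zeta)-\varsigma(X+\sigma\zeta')|\ge c\,\sigma .$$
The last step holds because $\sigma\le C$, because $|X|\le C$ with probability at least $1/2$, and because $\varsigma'$ is bounded below on bounded sets. $\square$

## S5 Proof of Theorem 4

### S5.1 Upper bound

Let $t_0=0$ and $t_p=\lceil\exp((5/4)^p)\rceil$ for $p\ge1$, and let $(z_p)$ be a dense sequence in $\Theta$. At time $t_p$ the scheme holds two points $x_p$ and $x_p'$, both initially $0$, and it resets the weights to be uniform.

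During $(t_p,t_{p+1}]$ its particles are $x'_p$, $z_p$ and the $\binom{d+2}2$ points
$$x_p+t_{p+1}^{-1}(\pm j_1,\dots,\pm j_d),\qquad j\in\{0,1,2\}^d,\quad|j|\le2 .$$
The sign of each coordinate is fixed so that these points lie in $\Theta$. They determine a unique quadratic interpolant of the log-weights. Let $n_t$ be its stationary point if this is unique and lies in $\Theta$, and let $n_t=x_p$ otherwise.

The estimate is $\tilde\theta_t=n_t$ if $t\ge2t_p$, and $\tilde\theta_t=x'_p$ otherwise. At time $t_{p+1}$ we set $x'_{p+1}=n_{t_{p+1}}$, and we let $x_{p+1}$ be whichever of $x_p,x'_p,z_p$ has the largest weight.

Put $\eta(t)=(t^{-1}\log\log t)^{1/2}$, and let $\bar L_t$ be the average of $\ell^0(Y_s)$ over $t_p<s\le t$. The law of the iterated logarithm holds for square integrable variables in a Hilbert space (Ledoux and Talagrand, 1991, Chapter 8). Applied in $\mathcal H^{d+3}$, it gives almost surely
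$$\|\bar L_t-M_\star\|_{C^3}=O(\eta(t))\qquad\text{for }2t_p\le t\le t_{p+1}.$$
We argue on this event, with $p$ large, and write $e_p=|x_p-\theta_\star|$.

The selection rule gives
$$M_\star(x_{p+1})\ge\max\{M_\star(x_p),M_\star(z_p)\}-C\eta(t_{p+1}).$$
These losses are summable and every tail of $(z_p)$ is dense. Hence $M_\star(x_p)\to M_\star(\theta_\star)$, and so $e_p\to0$.

After division by $t-t_p$, the gradient and Hessian of the interpolant at $x_p$ are within $O(\eta(t))$ of those of $M_\star$. The usual estimate for a Newton step therefore gives
$$|n_t-\theta_\star|\le C\big(e_p^2+\eta(t)\big)\qquad\text{for }2t_p\le t\le t_{p+1}.\tag{S.10}$$

The selection rule also gives $M_\star(x_p')-M_\star(x_{p+1})\le C\eta(t_{p+1})\,|x'_p-x_{p+1}|$. By A4, $M_\star(\theta_\star)-M_\star(x)$ is comparable to $|x-\theta_\star|^2$ on $\Theta$. Hence $e_{p+1}\le C(|x'_p-\theta_\star|+\eta(t_{p+1}))$. Together with (S.10), this yields
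$$e_{p+2}\le C_1\big(e_p^2+\eta(t_{p+1})\big).$$

Let $v_p=-(4/5)^{p+1}\log(2C_1e_p)$, which is positive for large $p$. For large $p$ we also have $-\log(4C_1^2\eta(t_{p+1}))\ge0.4\,(5/4)^{p+1}$. The last display then implies
$$v_{p+2}\ge\min\{\tfrac{32}{25}v_p,\ \tfrac14\}.$$
Thus $v_p\ge1/4$ eventually, so that $e_p^2=O(t_{p+1}^{-1/2})$. Now (S.10) gives the claimed rate for $t\ge2t_p$. For $t<2t_p$ it follows from $x'_p=n_{t_p}$. $\square$

### S5.2 Lower bound

Let the data be $Y_s=v+\xi_s$ with $v$ square summable. Up to a constant, $M_\star$ is then $F=\langle v,\mu(\cdot)\rangle$. For $v$ in a small ball $\mathcal V$ around $\mu(0)$, Assumption A4 holds and the second derivatives of $F$ are uniformly bounded.

Draw $v$ at random, with independent coordinates $v_j\sim\mathcal N(0,e^{-2|j|}I_2)$. Then $\mathcal V$ has positive probability and $F$ is a Gaussian process. Distances below are in the maximum norm on the torus $\mathbb R^d/2\mathbb Z^d$.

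We may assume that there are infinitely many perturbations. Otherwise we add idle ones with $p^{-1}\log\log t_p\to\infty$, and the bound below gives a contradiction.

Let $X_p$ consist of the $N$ particles used during $(t_{p-1},t_p]$ together with the estimate $\tilde\theta_{t_{p-1}}$, where $t_0=0$. Condition on $(\xi_s)$ and on the random numbers of the scheme. Then $X_p$ is a function of the differences of $F$ between points of $X_1\cup\dots\cup X_{p-1}$. Given these adaptively chosen linear observations, $F$ is Gaussian, with the same conditional covariance as if the points had been fixed in advance.

Let $A=12(N+1)$ and $\rho_p=\rho^{A^p}$, with $\rho>0$ small. Call $x\in X_p$ *isolated* if $\operatorname{dist}(x,X_i)\ge\rho_i/2$ for all $i<p$. For such an $x$ define
$$P(\theta)=\sin\pi(\theta_1-x_1)\ \prod_{i<p}\ \prod_{z\in X_i}\ \sum_{l=1}^d\big(1-\cos\pi(\theta_l-z_l)\big).$$
This trigonometric polynomial vanishes at all earlier points. Its degree is at most $n=(N+1)(p-1)+1$ and it is bounded by $(2d)^n$. After subtraction of its mean, it therefore has norm at most $C^n$ in the Cameron–Martin space of $F$. Since $1-\cos\pi u\ge2u^2$ for $|u|\le1$, we also have
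$$\partial_1P(x)\ge\prod_{i<p}(\rho_i^2/2)^{N+1}.$$

The conditional standard deviation of $\partial_1F(x)$ is the supremum of $\partial_1G(x)$ over the unit vectors $G$ of that space on which the observed functionals vanish. For $\rho$ small it is thus at least
$$C^{-1}\prod_{i<p}\rho_i^{3(N+1)}\ \ge\ C^{-1}\rho_p^{1/2}.$$

Suppose that $v\in\mathcal V$, and that $p$ is the first index for which some $x\in X_p$ lies within $\rho_p$ of $\theta_\star$. Then $x$ is isolated and $|\partial_1F(x)|\le C\rho_p$. By the Gaussian density bound, the probability that $v\in\mathcal V$ and such an index exists is at most
$$C(N+1)\sum_p\rho_p^{1/2},$$
which tends to $0$ with $\rho$.

Consequently, for almost every $v\in\mathcal V$, there is almost surely a $\rho>0$ such that $|\tilde\theta_{t_p}-\theta_\star|\ge\rho^{A^{p+1}}$ for all $p$. The assumed rate $t^{-\alpha}$ then forces
$$\log\log t_p\le p\log A+O(1).$$
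Taking $p=R(t)+1$, for which $t<t_p$, completes the proof. $\square$
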